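# THE COST OF THE TRANSIENT IN COMPOSITE AND OPTIMAL CONTROL PROBLEMS WHOSE GRAMIAN IS CLOSE TO THE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linear rate that Polak and He obtain for composite and optimal control problems depends on two bounds on a Gramian, but not on the curvature of the endpoint map. This rate is asymptotic. We study the worst-case number $T$ of evaluations needed to halve the initial residual when the Gramian bounds have ratio $1+\varepsilon\le 2$ and the scaled curvature is $\Lambda$. The dimension is unrestricted. Algorithms may be randomized, but must stay in a ball whose radius does not depend on the dimension. We show that $\log T$ equals $X=\min\{\varepsilon\log^2\Lambda,\log\Lambda\}$, up to powers of $\log X$, once $X$ exceeds a constant. Moreover, $T$ stays bounded exactly when $\varepsilon\log^2\Lambda$ does. For $\varepsilon=(\log\Lambda)^{-\alpha}$, the count jumps from $\Lambda^{o(1)}$ when $\alpha>1$ to $\Lambda^{1-o(1)}$ when $0\le\alpha<1$.

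## KEY WORDS

controllability Gramian, composite functions, optimal control, evaluation complexity, lower bounds.

## 1. INTRODUCTION

An optimal control problem with terminal cost is the minimization of a composite function $g(\bar x(u))$, where $\bar x$ maps a control to the final state. Polak and He [Pol.1, Theorems 4.2 and 4.3] suppose that the Hessian of $g$ lies between $m_gI$ and $M_gI$, and that the Gramian of the Jacobian of $\bar x$ lies between $m_cI$ and $M_cI$ for every control. They prove linear convergence of the Armijo gradient method, and of bounded sequences produced by their adaptive discretization of it. Apart from step size parameters, the rate constant depends only on $m_gm_c/(M_gM_c)$. The same hypothesis on the Jacobian is now common in the study of overparametrized models [Oym.1].

The Lipschitz constant $L$ of the Jacobian does not enter this rate. It only affects how long one waits for the rate to take hold. Since the case for rate preserving discretization rests on a comparison of rate constants, one would like an estimate that is free of $L$ from the first iteration. We ask whether any algorithm admits such an estimate in the most favorable situation, where $g(x)=\frac12\|x\|^2$ and $\varepsilon=M_c/m_c-1$ is small. There is some reason for hope, because $\varepsilon=0$ forces $\bar x$ to be affine (see Lemma 2.1).

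Two lines of earlier work bear on this question. The first gives upper bounds: damped Gauss-Newton methods halve the residual in $O(\Lambda)$ steps, where $\Lambda=L\|\bar x(u_0)\|/m_c$ [Nes.1, Poy.1]. The second gives lower bounds by means of *zero-chains*, functions that disclose their variables in a fixed order [Car.1]. Yudin and Gasnikov [Yud.1] apply zero-chains to methods of Gauss-Newton type, including the global phase on a solvable system. The gradient of the standard chain of length $t$ can have norm of order $\sqrt t$, so that chain is far from the case considered here. We know of no earlier lower bound for $M_c/m_c$ close to one, and of no upper bound that replaces the linear dependence on $\Lambda$ in that case.

Let $T$ be the worst-case number of evaluations of $\bar x$ and its Jacobian needed to halve the residual. We allow any dimension, and randomized algorithms that stay within a dimension-independent distance of the starting point. For $0<\varepsilon\le1$ and $X=\min\{\varepsilon\log^2\Lambda,\log\Lambda\}$ larger than an absolute constant, we prove

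$$X/(\log X)^C\le\log T\le CX\log X .$$

Together with a sharper lower bound for larger $\varepsilon$, our estimates give the following picture as $\Lambda\to\infty$.

| $\varepsilon=(\log\Lambda)^{-\alpha}$ | $T$ |
|---|---|
| $\alpha\ge2$ | bounded |
| $1\le\alpha<2$ | $\exp\big((\log\Lambda)^{2-\alpha+o(1)}\big)$ |
| $0\le\alpha<1$ | $\Lambda^{1-o(1)}$ |

The conclusion of the last row also holds for every fixed $\varepsilon\in(0,1]$. Thus no fixed ratio $M_c/m_c>1$ permits a curvature-free estimate, or even an exponent better than that of the damped Gauss-Newton method.

Section 2 contains the upper bound. It starts from a scalar analogue of John's theorem [Joh.1] that a nearly isometric map rotates only logarithmically with the scale. Section 3 contains the lower bounds. There we borrow the slow spiral associated with [Joh.1], zero-chains, and the rotation arguments of [Nem.1, Woo.1, Car.1]. The new step multiplies the lengths of two chains while keeping the gradient norm close to one. Section 4 transfers the results to control systems.

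All norms are Euclidean or induced operator norms, $\log$ has base 2, $B(u,r)$ is a closed ball, and $P_E$ is the orthogonal projection onto $E$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants, which may change from line to line. We fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\chi'|\le2$.

## 2. COMPOSITE PROBLEMS: AN UPPER BOUND

Consider the problem

$$\mathbf{CP}:\quad\min_{u\in\mathbb R^N}\tfrac12\|\bar x(u)\|^2,\qquad \bar x:\mathbb R^N\to\mathbb R^n. \tag{2.1}$$

Let $\Lambda\ge2$ and $0<\varepsilon\le1$. After translation and scaling, the hypotheses on $\bar x$ in [Pol.1, Theorem 4.3] take the following form.

**Assumption 2.1:** The Jacobian $J(\cdot)$ of $\bar x$ is $\Lambda$-Lipschitz, $\|\bar x(0)\|=1$, and

$$I\preceq J(u)J(u)^T\preceq(1+\varepsilon)I\quad\text{for all }u. \tag{2.2}$$

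■

An *evaluation* at $u$ returns $\bar x(u)$ and $J(u)$. An algorithm may be randomized and may know $\Lambda,\varepsilon,N,n$. It must evaluate only in a ball about 0, whose radius may depend in any way on $\Lambda$ and $\varepsilon$, but on nothing else.

Let $T(\Lambda,\varepsilon)$ be the least $T$ for which some algorithm has the following property. On every problem satisfying Assumption 2.1, with probability at least $2/3$, one of its first $T$ evaluations yields $\|\bar x(u)\|\le1/2$. Set

$$X\triangleq\min\{\varepsilon\log^2\Lambda,\ \log\Lambda\}.$$

While the residual exceeds $1/2$, the damped Gauss-Newton step $-J^{+}\bar x/(\Lambda\|\bar x\|)$ reduces it by at least $1/(2\Lambda)$ (cf. [Poy.1]). Hence

$$T(\Lambda,\varepsilon)\le\Lambda+2. \tag{2.3}$$

To improve on this, we work with $f=\langle a,\bar x\rangle$, where $a$ is a unit vector. Its gradient is $\Lambda$-Lipschitz, and $1\le\|\nabla f\|^2\le1+\varepsilon$.

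**Lemma 2.1:** For every $u$ and $r>0$ there is a vector $v(u,r)$ such that

$$|f(u+d)-f(u)-\langle v(u,r),d\rangle|\le9\sqrt\varepsilon\,r\quad\text{for }\|d\|\le r. \tag{2.4a}$$

If $B(u',r')\subset B(u,r)$, then

$$\|v(u',r')-v(u,r)\|\le45\sqrt\varepsilon\,\big(1+\log(r/r')\big). \tag{2.4b}$$

**Proof:** Assume that $u=0$ and $f(0)=0$, and put $R=r/\sqrt\varepsilon$. Following $\pm\nabla f/\|\nabla f\|$ for time $R$, we reach points $u_\pm$ with $\|u_\pm\|\le R$ and $\pm f(u_\pm)\ge R$. For $\|d\|\le r$, the distance $\|u_\pm-d\|$ is at most $2R$, and also at most $R-\langle u_\pm,d\rangle/R+r^2/(2R)$. Since $f$ is $(1+\varepsilon)$-Lipschitz,

$$\langle u_+,d\rangle/R-3\sqrt\varepsilon\,r\ \le\ f(d)\ \le\ -\langle u_-,d\rangle/R+3\sqrt\varepsilon\,r .$$

Comparing the two ends gives $\|u_++u_-\|/R\le6\sqrt\varepsilon$. Thus (2.4a) holds with $v=u_+/R$.

If $B(u',r')\subset B(u,r)$ and $r'\ge r/2$, then (2.4a) for the two balls shows that their vectors differ by at most $(18r+9r')\sqrt\varepsilon/r'\le45\sqrt\varepsilon$. Inserting nested intermediate balls gives (2.4b). ■

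Let $q$ be an integer larger than a suitable absolute constant, and define

$$\theta=\frac1{40\sqrt q},\qquad A=q^3\Lambda^{1/q},\qquad r_j=\theta A^{j-q},\qquad v_j(u)=v(u,r_j),\qquad 0\le j\le q .$$

For a subspace $E$, let $\xi_E$ be uniformly distributed in its unit ball, and put

$$D_j(u,E)\triangleq\mathbb E\,P_E\nabla f(u+r_j\xi_E).$$

**Lemma 2.2:** There is an absolute constant $c_1>0$ such that, if

$$\sqrt\varepsilon\,\log A\le c_1\theta, \tag{2.5}$$

then the following hold for all unit vectors $e$ and all $E$ with $\dim E\le q$:

$$\|v_{j-1}(u')-v_j(u)\|\le\theta\quad\text{if }\|u'-u\|\le r_j, \tag{2.6a}$$

$$\|\nabla f(u)-v_0(u)\|\le\theta,\qquad |f(u)-f(u-r_je)-r_j\langle v_j(u),e\rangle|\le\theta r_j, \tag{2.6b}$$

$$\|D_j(u,E)-P_Ev_j(u)\|\le\theta, \tag{2.6c}$$

$$\|D_j(u',E)-D_j(u,E)\|\le2q\|u'-u\|/r_j\quad\text{for all }u,u'. \tag{2.6d}$$

**Proof:** For (2.6a), compare both balls with $B(u,2r_j)$ by (2.4b). The inequalities (2.6b) follow from (2.4a) and $\Lambda r_0\le\theta/2$.

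For (2.6c), fix a unit vector $e\in E$ and condition on the component of $\xi_E$ orthogonal to $e$. Then $\xi_E$ is uniform on a chord of half-length $\ell\ge1-\|\xi_E\|$. The conditional mean of $\langle\nabla f,e\rangle$ is a difference quotient along this chord. By (2.4a) on the ball having the chord as a diameter, and by (2.4b), it differs from $\langle v_j(u),e\rangle$ by $O(\sqrt\varepsilon\,(1+\log(1/\ell)))$. Since $\Pr\{1-\|\xi_E\|\le s\}\le qs$, we have $\mathbb E\log(1/\ell)\le\log q+2$. Now use (2.5).

Finally, the divergence theorem gives $D_j(u,E)=(\dim E/r_j)\,\mathbb E[f(u+r_j\nu)\nu]$, with $\nu$ uniform on the unit sphere of $E$. This implies (2.6d). ■

The next algorithm finds a direction that is slightly correlated with $v_j(u)$. Passing to a larger scale loses some of the correlation, and combining two orthogonal directions restores it. An orthogonal direction can be found only if the excluded subspace $E$ does not contain most of the gradient. We ensure this by a random relocation.

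For $E\subset E'$, the operation $\mathrm{Move}(j,u,E,E')$ draws $q^3$ independent candidates $u'=u+r_j\xi_E$. It estimates each $D_{j-1}(u',E')$ by the mean of $q^4$ independent samples, and returns the candidate whose estimate has the smallest norm.

**Algorithm 2.1** (computes $\mathrm{Dir}(j,u,E)$):

*Data:* A level $j\le q$, a point $u$, and a subspace $E$.

*Step 0:* If $j=0$, return the unit vector in the direction of $(I-P_E)\nabla f(u)$. Abort if this vector is zero.

*Step 1:* Set $u_1=\mathrm{Move}(j,u,E,E)$ and $e_1=\mathrm{Dir}(j-1,u_1,E)$.

*Step 2:* If $f(u)-f(u-r_je_1)\ge5\theta r_j$, return $e_1$.

*Step 3:* Set $E'=E+\mathbb Re_1$, $u_2=\mathrm{Move}(j,u,E,E')$ and $e_2=\mathrm{Dir}(j-1,u_2,E')$. Return $(e_1+e_2)/\sqrt2$. ■

**Lemma 2.3:** Suppose that (2.5) holds. Then $\mathrm{Dir}(q,u,\{0\})$ uses at most $q^C2^q$ evaluations. With probability at least $1-e^{-cq^2}$, it returns a unit vector $e$ with $\langle v_q(u),e\rangle\ge4\theta$.

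**Proof:** Call $(j,u,E)$ *admissible* if

$$\dim E\le q-j,\qquad\|D_j(u,E)\|^2\le(q-j)/(4q). \tag{2.7}$$

The initial triple is admissible. We show by induction on $j$ that, barring unlikely sampling errors, an admissible call returns a unit vector $e\perp E$ with $\langle v_j(u),e\rangle\ge4\theta$.

For $j=0$, (2.6b) and (2.6c) give $\|P_E\nabla f(u)\|\le\frac12+2\theta$. Hence $\|(I-P_E)\nabla f(u)\|\ge\frac12$, and $\langle v_0(u),e\rangle\ge\frac12-\theta\ge4\theta$.

Let $j\ge1$, and suppose first that the recursive calls are admissible. By (2.6a), each $e_i$ satisfies $\langle v_j(u),e_i\rangle\ge3\theta$. A return in Step 2 is correct by (2.6b). A return in Step 3 is correct because $e_1\perp e_2$ and $3\sqrt2>4$. Note also that, on entering Step 3,

$$3\theta\le\langle v_j(u),e_1\rangle\le6\theta. \tag{2.8}$$

It remains to show that each Move produces an admissible triple. Let $E'=E$ in Step 1, and let $W=D_{j-1}(u+r_j\xi_E,E')$. By (2.6a) and (2.6c), $\|W-P_{E'}v_j(u)\|\le2\theta$. Consequently, $P_EW$ has total variance at most $4\theta^2$. Also $\|W-P_EW\|\le8\theta$: this is trivial in Step 1 and follows from (2.8) in Step 3. Exchanging the two averages gives

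$$\mathbb E\,P_EW=\mathbb E\,D_j(u+r_{j-1}\xi_{E'},E),$$

which is within $2q/A\le2/q^2$ of $D_j(u,E)$, by (2.6d). Therefore

$$\mathbb E\|W\|^2\le\|D_j(u,E)\|^2+\frac3{q^2}+68\theta^2\le\|D_j(u,E)\|^2+\frac1{8q}. \tag{2.9}$$

The right side of (2.9) is at most $1/4$. By Markov's inequality, with probability at least $c/q$ a candidate exceeds it by no more than $1/(16q)$. Some candidate does so except with probability $e^{-cq^2}$.

By the bounded differences inequality [McD.1], a mean of $q^4$ independent, identically distributed vectors of norm at most 2 is within $2/q^2+s$ of its expectation, except with probability $e^{-q^4s^2/8}$. Hence all the estimated squared norms are accurate to $1/(32q)$, except with probability $e^{-cq^2}$. The selected candidate then has $\|W\|^2\le\|D_j(u,E)\|^2+1/(4q)$, which gives (2.7) at level $j-1$.

There are fewer than $2^{q+1}$ Moves, each using $q^7$ evaluations. A union bound completes the proof. ■

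**Theorem 2.1:** There are absolute constants $c,C$ such that, for all $\Lambda\ge2$ and $0<\varepsilon\le1$,

$$\log T(\Lambda,\varepsilon)\le C(1+X)\log(2+X). \tag{2.10a}$$

The factor $\log(2+X)$ can be omitted if

$$\varepsilon(1+X)\log^2(2+X)\le c. \tag{2.10b}$$

**Proof:** If $X=\log\Lambda$, both claims follow from (2.3). So let $X=\varepsilon\log^2\Lambda$. If (2.10b) fails, then $\log^2\Lambda=X/\varepsilon\le C(1+X)^2\log^2(2+X)$, and (2.3) again gives (2.10a).

Suppose that (2.10b) holds, and take $q=\lceil C'(1+X)\rceil$. Since

$$\sqrt{\varepsilon q}\,\log A=3\sqrt{\varepsilon q}\,\log q+\sqrt{X/q},$$

condition (2.5) holds if we choose first $C'$ large and then $c$ small.

Given $u$ with $\frac12<\|\bar x(u)\|\le1$, set $a=\bar x(u)/\|\bar x(u)\|$ and compute $e=\mathrm{Dir}(q,u,\{0\})$ for $f=\langle a,\bar x\rangle$. If this call succeeds, then $f(u)-f(u-\theta e)\ge3\theta^2$ by (2.6b). Hence

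$$\|\bar x(u-\theta e)\|^2\le\|\bar x(u)\|^2-6\theta^2\|\bar x(u)\|+2\theta^2\le\|\bar x(u)\|^2-\theta^2 .$$

Thus $\theta^{-2}=1600q$ such steps suffice, and all of them succeed with probability at least $2/3$. They use at most $q^C2^q$ evaluations, all within distance $O(\sqrt q)$ of the origin. ■

## 3. COMPOSITE PROBLEMS: LOWER BOUNDS

All our examples have $n=1$. Suppose that each coordinate of $\mathbb R^p$ has a *rank* in $\{1,\dots,t\}$. Let $x_{[j]}$ be the part of $x$ of rank $j$, let $\Pi_r$ set all coordinates of rank greater than $r$ to zero, and put $|x|_r=\max_{j>r}\|x_{[j]}\|$.

**Definition 3.1:** Let $L\ge1$. A function $G:\mathbb R^p\to\mathbb R$ is a *$(t,L)$-chain* if $\nabla G$ is $L$-Lipschitz and, for $0\le r<t$,

$$|x|_r\le1/L\quad\Longrightarrow\quad G(x)=G(\Pi_{r+1}x)\ \text{ and }\ |G(x)|\le1. \tag{3.1}$$

It is an *$(\varepsilon,t,L)$-block* if, in addition, its *defect* $\big|\|\nabla G\|^2-1\big|$ is at most $\varepsilon$ everywhere and is zero wherever $|G|>1$. ■

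These properties persist if $\varepsilon$ or $L$ is increased, or if the length $t$ is reduced by merging the highest ranks. There are two elementary blocks on $\mathbb R$. The identity is an $(\varepsilon,1,1)$-block for every $\varepsilon$. The function $\int_0^x(1-\chi(2s))\,ds$, with its variable given rank $t$, is a $(1,t,4)$-block for every $t$.

**Lemma 3.1:** If an $(\varepsilon/3,t,\Lambda/8)$-block exists, then $T(\Lambda,\varepsilon)>t$. Deterministic algorithms need more than $t$ evaluations even if they are not confined to a ball.

**Proof:** Let $G$ be the block, let $V\in\mathbb R^{N\times p}$ have orthonormal columns, and put $s=5(1-\varepsilon/3)^{-1/2}$. The map

$$\bar x(u)=1+\tfrac15\big[G(sV^Tu)-G(0)\big]$$

satisfies Assumption 2.1, and $\bar x\ge3/5$ wherever $|G|\le1$. Consider a modified run in which the $i$-th evaluation, at $u_i$, is answered with $G\circ\Pi_i$ in place of $G$. Then $u_i$ depends on $V$ only through the columns of rank less than $i$. If

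$$|sV^Tu_i|_{i-1}<8/\Lambda\quad\text{for all }i\le t, \tag{3.2}$$

then, by (3.1), the modified run coincides with the true one, and its first $t$ evaluations all fail.

For a deterministic algorithm, take $N=p+t$ and choose the columns of rank $i$ orthogonal to $u_1,\dots,u_i$. This gives (3.2).

For a randomized algorithm confined to $B(0,B)$, choose $V$ uniformly at random. Given the columns of rank less than $i$, each other column is uniform on the unit sphere of a subspace of dimension at least $N-p$. Hence $\mathbb E|V^Tu_i|_{i-1}^2\le pB^2/(N-p)$. For large $N$, (3.2) holds with probability greater than $1/2$. So for some $V$ the algorithm succeeds with probability less than $1/2$. ■

The following lemma turns a gradient through a right angle. The elongated rectangles in its proof are what produce the exponent $\varepsilon^{-1/2}$, which matches (2.4b).

**Lemma 3.2:** For $0<\varepsilon\le1$ there are a number $\rho\in[10,2^{C/\sqrt\varepsilon}]$ and a smooth function $S(\gamma,z,a)$ on $[0,1]\times\mathbb R^2$ such that:

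(i) $|S_z^2+S_a^2-1|\le\varepsilon$.

(ii) $S=a$ if $\gamma=0$ or $\|(z,a)\|\ge\rho$, and $S=z$ if $\gamma=1$ and $\|(z,a)\|\le10$.

(iii) $S-a$ and its first and second derivatives in $(\gamma,z,a)$ are bounded by $\rho$.

**Proof:** Let $I=\lceil C'/\sqrt\varepsilon\,\rceil$ and $\phi=\gamma\pi/(2I)$. For $0\le k\le I$, put

$$q_k=a\cos k\phi+z\sin k\phi,\qquad p_k=z\cos k\phi-a\sin k\phi,\qquad r_k=10^{I-k},$$

and define

$$S=a+\sum_{k=0}^{I-1}\chi\Big(\frac{p_k}{r_k}\Big)\chi\Big(\frac{q_k}{Ir_k}\Big)(q_{k+1}-q_k).$$

Let $B_k=\{|p_k|\le r_k,\ |q_k|\le Ir_k\}$. On $2B_{k+1}$ we have $|p_k|\le(2+\pi)r_{k+1}$ and $|q_k|\le4Ir_{k+1}$. Thus $2B_{k+1}$ lies in the interior of $B_k$. In particular, $S=q_I$ on $B_{I-1}$ and $S=a$ outside $2B_0$. Parts (ii) and (iii) follow, with $\rho=2^{O(I)}$.

At a point of $2B_0$, let $k<I$ be the largest index such that the point belongs to $2B_k$. Nearby, $S$ equals $q_k$ plus the $k$-th summand. On $2B_k$,

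$$q_{k+1}-q_k=p_k\sin\phi+q_k(\cos\phi-1)=O(r_k/I).$$

In the orthonormal coordinates $(p_k,q_k)$, the gradient of $S$ is therefore $\big(O(I^{-1}),\,1+O(I^{-2})\big)$. This gives (i) when $C'$ is large. ■

We need two further tools. The first is the Lasry-Lions regularization [Las.1]. If $\phi$ is bounded and $\ell$-Lipschitz on a Euclidean space, then

$$\phi^\sharp(x)=\max_u\min_v\big[\phi(v)+\ell\|v-u\|^2-2\ell\|u-x\|^2\big]$$

is $\ell$-Lipschitz and has a $4\ell$-Lipschitz gradient. It lies between $\inf\phi$ and $\sup\phi$, and $|\phi^\sharp-\phi|\le\ell$. The extrema are attained with $\|v-u\|\le\frac12$ and $\|u-x\|\le\frac14$. Hence $\phi^\sharp(x)$ is determined by the restriction of $\phi(x+\cdot)$ to the unit ball.

The second is a family of gates. For a vector $v$ with ranks in $\{1,\dots,b\}$, a number $R\ge1$ and $0\le r<b$, let

$$d_r(v)=\Big(\sum_{j>r}(\|v_{[j]}\|-2)_+^2\Big)^{1/2},\qquad\Gamma_r(v)=\chi\Big(\frac{d_r}R\Big)\Big[1-\chi\Big(\frac{d_{r-1}}{4R}\Big)\Big], \tag{3.3}$$

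where the bracket is omitted for $r=0$. Since $d_r$ is nonincreasing in $r$, the $\Gamma_r$ have disjoint closed supports. Since $d_r$ is the distance to a convex set, $\nabla\Gamma_r$ is $O(1/R)$ in norm and $O(1/R^2)$-Lipschitz. Finally,

$$|v|_r\le2\ \Longrightarrow\ \Gamma_j(v)=\Gamma_j(\Pi_rv)\text{ for all }j,\text{ and }\Gamma_j(v)=0\text{ for }j>r. \tag{3.4}$$

The absolute constant $c_0\in(0,\frac14]$ in the next definition is fixed in the proof of Lemma 3.3.

**Definition 3.2:** A $(b,M)$-chain $h$ is an *$(\varepsilon,\beta,b,M)$-scaffold* if, for some $\lambda\in[\frac12,1]$ and at every point,

$$\big|\lambda^2+\|\nabla h\|^2-1\big|\le c_0\varepsilon,\qquad\|\nabla h\|^2\ge16\beta. \tag{3.5}$$

■

The main construction starts from $\lambda Y+h$, where $Y$ is a block, and hides each rank of $h$ behind a separate copy of a block $Z$. It may look circular, since $Y$ must be as long as the block being built. However, $Y$ never carries the whole gradient, so it may have a larger defect. The recursion ends when the permitted defect reaches 1, where blocks of every length are available.

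**Lemma 3.3:** Let $0<\varepsilon\le1$ and $0<\tau\le\beta$. Suppose that $h$ is an $(\varepsilon,\beta,b,M)$-scaffold, $Z$ is a $((1-\tau)\varepsilon,t,L)$-block, and $Y$ is a $((1+\beta)\varepsilon,bt,L)$-block. Then there is an $(\varepsilon,bt,L')$-block with

$$\log L'\le\log L+\log M+C\big(\varepsilon^{-1/2}+\log(1/\tau)\big). \tag{3.6}$$

**Proof:** By (3.5), $\|\nabla h\|\le1$ and $\beta\le1/16$. Take $S$ and $\rho$ from Lemma 3.2, applied with $c_0\varepsilon$. Put $\zeta=c_2\tau\varepsilon$ and $R=\rho/\zeta$, where $c_2\le c_0$ will be chosen last. The constants implied by $O(\cdot)$ below do not depend on $c_0$ or $c_2$.

Replace $h$ by $R^2M\,h(\cdot/(R^2M))$. Then (3.5) still holds, $\nabla h$ is $R^{-2}$-Lipschitz, and

$$|v|_r\le R^2\quad\Longrightarrow\quad h(v)=h(\Pi_{r+1}v),\quad|h(v)|\le R^2M. \tag{3.7}$$

*(a) Hiding the ranks of $h$.* Introduce scalar variables $y$ and $z_0,\dots,z_{b-1}$. Let $\kappa_r(v)$ be the regularization, with $\ell=R^{-2}$, of

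$$\big(\lambda^2+\|(I-\Pi_r)\nabla h(\Pi_rv)\|^2\big)^{1/2}.$$

It takes values in $[\frac12,2]$ and depends only on $\Pi_rv$. With $a_r=\lambda y+h(v)-h(\Pi_rv)$, define

$$H_1(z,y,v)=\lambda y+h(v)+\sum_{r=0}^{b-1}\big[S(\Gamma_r,\kappa_rz_r,a_r)-a_r\big].$$

Near any $v$ at most one summand is nonzero, and it vanishes for $|z_r|\ge2\rho$. Hence $\nabla H_1$ is $O(\rho)$-Lipschitz. We claim that

$$\|\nabla H_1\|^2=1+O(c_0\varepsilon),\qquad4\beta(\partial_yH_1)^2\le\|\nabla_vH_1\|^2+O(\zeta). \tag{3.8}$$

Away from the supports of the gates, this follows from (3.5). Near a point in the support of $\Gamma_r$, we have $H_1=h(\Pi_rv)+S(\Gamma_r,\kappa_rz_r,a_r)$. Write $\nabla h(\Pi_rv)=\xi'+\xi''$, with $\xi'=\Pi_r\nabla h(\Pi_rv)$. On this support $|v|_r\le2R+2$, so (3.7) gives

$$\nabla h(v)=\nabla h(\Pi_{r+1}v)=\xi'+\xi''+O(1/R).$$

Therefore

$$\partial_{z_r}H_1=\kappa_rS_z,\qquad\partial_yH_1=\lambda S_a,\qquad\nabla_vH_1=\xi'+S_a\xi''+O(\zeta),$$

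where the error includes $S_\gamma\nabla\Gamma_r$ and $S_zz_r\nabla\kappa_r$. It follows that

$$\|\nabla H_1\|^2=\|\xi'\|^2+(\lambda^2+\|\xi''\|^2)(S_z^2+S_a^2)+O(\zeta).$$

Since $S_a^2\le2$, we also have $\|\xi'+S_a\xi''\|^2\ge\frac12S_a^2\|\xi'+\xi''\|^2\ge8\beta S_a^2$. These two relations prove (3.8).

Next, let $U_r$ be the set where $|v|_r\le2$, $|y|\le2$, and $|z_j|\le2$ for all $j\ge r$. We claim that

$$\text{on }U_r,\ \ |H_1|\le2R^2M\ \text{ and }H_1\text{ depends only on }z_0,\dots,z_r,\ y,\ \Pi_rv. \tag{3.9}$$

The bound follows from (3.7) and Lemma 3.2(iii). For the rest, use (3.4) and distinguish two cases.

- If $\Gamma_r=1$, then $|\kappa_rz_r|\le4$ and, by (3.7), $|a_r|\le4$. Hence $H_1=h(\Pi_rv)+\kappa_rz_r$.
- If $\Gamma_r\ne1$, then $r\ge1$ and $d_{r-1}<8R$. Now (3.7) gives $h(v)=h(\Pi_rv)$, and every remaining term of $H_1$ depends only on the stated variables.

*(b) Removing the defect at large values.* Introduce one more scalar variable $w$, and set

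$$H(z,y,v,w)=R^3M\;S\Big(1,\ \frac{H_1(z/R,\,y/R,\,v/R)}{R^2M},\ \frac w{R^3M}\Big).$$

Then $\nabla H=(S_z\nabla H_1,S_a)$. Hence $H$ also satisfies (3.8), and $\nabla H$ is $O(\zeta)$-Lipschitz. On $RU_r\times[-2R,2R]$ we have $H=RH_1(\cdot/R)$. With $A_0=\rho R^3M$, we have $|H-w|\le A_0$ everywhere, and $H=w$ for $|w|\ge A_0$.

*(c) Normalizing the gradient.* The defect of $H$ must not be added to the defects of $Z$ and $Y$. The function $\mu_0=1/\|\nabla H\|-1$ is $O(c_0\varepsilon)$ in size and $O(\zeta)$-Lipschitz. Put $\mu=\mu_0^\sharp$ and $\psi(s)=s\chi(s)$, and define

$$\tilde H(z,y,v,w)=H\big(z+\mu\psi(z),\ y+\mu\psi(y),\ v,\ w\big),$$

where $\psi$ acts on $z$ coordinatewise. Let $\omega=\nabla H/\|\nabla H\|$ at $(z,y,v,w)$.

Near any $v$, the function $H$ involves at most one $z_r$. Hence $\nabla\tilde H$ is $O(1)$-Lipschitz. Moreover, up to an error of norm $O(\zeta)$, $\nabla\tilde H$ is obtained by multiplying each component of $\omega$ by a factor. For the variables $v,w$ this factor is $\|\nabla H\|$. For a variable $s\in\{y,z_0,\dots,z_{b-1}\}$ it is $\|\nabla H\|(1+\mu_0\psi'(s))$, which equals 1 if $|s|\le1$. Every factor is $1+O(c_0\varepsilon)$. We now fix $c_0$ so that the square of every factor is within $\varepsilon/4$ of 1.

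*(d) Substituting the blocks.* Using disjoint groups of variables, set

$$F=\tilde H\big(Z(x_0),\dots,Z(x_{b-1}),\,Y(x_*),\,v,\,w\big).$$

Each substituted block either has its value in $[-1,1]$, so that its factor is 1, or has a unit gradient. The defect of $F$ is therefore at most

$$\varepsilon\Big[(1-\tau)\|\omega_z\|^2+(1+\beta)\omega_y^2+\tfrac14\big(\|\omega_v\|^2+\omega_w^2\big)\Big]+O(\zeta).$$

By (3.8), $(\beta+\tau)\omega_y^2\le\frac12\|\omega_v\|^2+O(\zeta)$. Since $\|\omega\|=1$ and $\frac34\le1-\tau$, the defect is at most $(1-\tau)\varepsilon+O(\zeta)$. This is at most $\varepsilon$ when $c_2$ is small. Where $|F|>2A_0$, we have $F=w$ locally, so the defect vanishes. Also, $\nabla F$ is $O(L)$-Lipschitz.

We assign ranks as follows. Add $jt$ to the ranks in $x_j$, keep those in $x_*$, multiply those in $v$ by $t$, and give $w$ the rank $bt$. Denote the whole argument of $F$ by $x$. Let $i=rt+r'$, with $0\le r<b$ and $0\le r'<t$, and suppose that $|x|_i\le1/L$.

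By (3.1), both $x$ and $\Pi_{i+1}x$ give arguments of $\tilde H$ for which $|y|$, $|w|$, $|v|_r$ and $|z_j|$, $j\ge r$, are at most 1. These two arguments have the same $z_0,\dots,z_r$, $y$ and $\Pi_rv$. (Here $|v|_r$ and $\Pi_rv$ refer to the original ranks of $v$.) The unit balls about both arguments lie in the interior of $RU_r\times[-2R,2R]$. By (3.9) and the locality of the regularization, $\mu$ has the same value at both, and hence so does $\tilde H$. Thus $F(x)=F(\Pi_{i+1}x)$, and $|F(x)|\le2R^3M\le2A_0$.

It follows that $F(2A_0\,\cdot)/(2A_0)$ is an $(\varepsilon,bt,CA_0L)$-block. Since $A_0=\rho^4M/\zeta^3$, this gives (3.6). ■

Let $K(m,\varepsilon)$ be the infimum of $\log L$ over all $(\varepsilon,2^m,L)$-blocks. The elementary blocks show that $K\le2$ if $m=0$ or $\varepsilon\ge1$. If an $(\varepsilon,\beta,2^k,M)$-scaffold exists, with $k\ge1$, then Lemma 3.3 gives

$$K(m,\varepsilon)\le\max\big\{K((m-k)_+,(1-\tau)\varepsilon),\ K(m,(1+\beta)\varepsilon)\big\}+\log M+C\big(\varepsilon^{-1/2}+\log\tfrac1\tau\big). \tag{3.10}$$

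When $k>m$, we first shorten the scaffold.

To bound $K(m,\varepsilon_0)$, fix $\beta$, put $\tau=\beta/m$, and apply (3.10) repeatedly. Call a passage to the first term of the maximum a *Z-step*, and a passage to the second a *Y-step*. Every branch has at most $m$ Z-steps. After $i$ Y-steps, the current defect therefore satisfies

$$\varepsilon\ge\tfrac12\varepsilon_0(1+\beta)^i. \tag{3.11}$$

So every branch ends at an elementary block after $O(\beta^{-1}\log(2/\varepsilon_0))$ Y-steps. Thus $K(m,\varepsilon_0)$ is at most 2 plus the largest sum, along a branch, of the terms following the maximum in (3.10).

Blocks can themselves serve as scaffolds. Let $\Sigma$ be an $(\varepsilon',b,M)$-block with $\varepsilon'\le\frac12$. Taking $\lambda^2=1-s^2$, we see that

$$0<s^2\le\tfrac12,\quad s^2\varepsilon'\le c_0\varepsilon\quad\Longrightarrow\quad s\Sigma\text{ is an }(\varepsilon,s^2/32,b,M)\text{-scaffold}. \tag{3.12}$$

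**Lemma 3.4:** For $m\ge1$ and $0<\varepsilon\le1/m$, we have $K(m,\varepsilon)\le C(\log2m)^C\sqrt{m/\varepsilon}$.

**Proof:** Let $a(m)\in[1,\infty]$ be the least number such that $K(k,\varepsilon)\le a(m)\sqrt{k/\varepsilon}$ whenever $1\le k\le m$ and $\varepsilon\le1/k$. The function $S(1,2\rho x_1,2\rho x_2)/(2\rho)$, with $x_j$ of rank $j$, is an $(\varepsilon,2,C\rho^2)$-block. Hence $a(1)\le C$.

Let $m\ge2$, $\varepsilon_0\le1/m$, $\beta=1/(64\sqrt m)$ and $a'=a(\lfloor\sqrt m\rfloor)$. When the current defect is $\varepsilon<1$, choose

$$k=\big\lfloor\min\{m,1/\varepsilon\}^{1/2}\big\rfloor,$$

where $m$ keeps its initial value. Apply (3.12) with $\varepsilon'=c_0k\varepsilon\le c_0/k$ and $s^2=1/(2k)$. This gives an $(\varepsilon,\beta,2^k,M)$-scaffold with $\log M\le Ca'\varepsilon^{-1/2}$. Each use of (3.10) therefore adds at most $C(a'+\log m)\varepsilon^{-1/2}$.

By (3.11), the sum of $\varepsilon^{-1/2}$ over the Y-steps of a branch is $O(\sqrt{m/\varepsilon_0})$. At a Z-step,

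$$\varepsilon^{-1/2}\le2k\max\{(m\varepsilon)^{-1/2},1\}\le3k(m\varepsilon_0)^{-1/2}.$$

The values of $k$ at the Z-steps sum to at most $2m$, so these steps also contribute $O(\sqrt{m/\varepsilon_0})$. Hence

$$a(m)\le C\big(a(\lfloor\sqrt m\rfloor)+\log m\big).$$

Iterating this at most $1+\log\log m$ times proves the lemma. ■

To obtain the exponent 1, we need a first scaffold whose size $M$ is nearly equal to its length and whose parameter $\beta$ is not too small.

**Lemma 3.5:** For $0<\varepsilon\le1$ and every integer $k\ge C$, there is an $(\varepsilon,\,c\varepsilon/k,\,2^k,\,Ck2^k)$-scaffold.

**Proof:** Let $b=2^k$, give $v_j$ the rank $j$, and use the gates (3.3) with $R=k$. Define

$$\sigma_r^\pm=\Big(1+\sum_{j>r}(\pm v_j-2)_+^2\Big)^{1/2},\qquad\Phi^\pm=-\ln\sum_{r=0}^{b-1}e^{-9kr-\sigma_r^\pm},$$

$$h_0=\Phi^+-\Phi^-+\sum_{r=0}^{b-1}\Gamma_r\int_0^{v_{r+1}}\chi(s/4)\,ds .$$

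The gradients of the $\sigma_r^\pm$ have norm at most 1 and are $O(1)$-Lipschitz. The gradient of $\Phi^\pm$ is a weighted mean of them. Its Hessian is, almost everywhere, their mean Hessian minus the covariance of their gradients. Hence $\nabla h_0$ is $O(1)$ in norm and $O(1)$-Lipschitz. If $|v|_r\le2$, then $h_0(v)=h_0(\Pi_{r+1}v)$ by (3.4), and $|h_0(v)|=O(kb)$.

We show that $\|\nabla h_0\|^2\ge c/k$. Apart from the term containing $\nabla\Gamma_r$, which is $O(1/k)$, all contributions to $\nabla h_0$ have nonnegative components.

Suppose that for some $r$ we have $d_r\le2$, and either $r=0$ or $d_{r-1}>8k$. Then $\Gamma_r=1$ near $v$ and $|v_{r+1}|\le4$. Hence $\partial h_0/\partial v_{r+1}\ge1$.

Otherwise, let $r$ be the largest index with $d_r>2$. Then either $r=b-1$ or $d_r\le8k$. By symmetry we may assume that $(\sigma_r^+)^2\ge3$, and we drop the superscript. In the weighted mean $\nabla\Phi=\sum_j\pi_j\nabla\sigma_j$, the indices $j>r$ have total weight at most $2e^{-k}$. The indices with $\sigma_j>\sigma_r+10kb$ have total weight at most $be^{-kb}$.

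The remaining indices carry at least half of the weight. They fall into $O(k)$ classes, within each of which $\sigma_j$ varies by a factor of at most 2. For $i\le j$,

$$\langle\nabla\sigma_i,\nabla\sigma_j\rangle=(\sigma_j^2-1)/(\sigma_i\sigma_j).$$

This is always nonnegative, and it is at least $1/3$ within a class. By the Cauchy-Schwarz inequality applied to the class weights, $\|\nabla\Phi\|^2\ge c/k$. The claim follows for large $k$.

Now take $M=Ckb$, $h(v)=c\sqrt\varepsilon\,h_0(Mv)/M$ and $\lambda=1$. ■

**Lemma 3.6:** For every fixed $\alpha\in(0,1)$, $K(m,m^{-\alpha})\le(1+o(1))m$ as $m\to\infty$.

**Proof:** By (3.11), a single $(\varepsilon_0/2,\beta,2^k,M)$-scaffold serves at every step of the recursion. Thus

$$K(m,\varepsilon_0)\le2+\Big(\frac mk+1+\frac C\beta\log\frac2{\varepsilon_0}\Big)\Big(\log M+\frac C{\sqrt{\varepsilon_0}}+C\log\frac m\beta\Big). \tag{3.13}$$

For $\varepsilon_0=m^{-1/4}$, use Lemma 3.5 with $k=\lceil m^{1/4}\rceil$. Then $1/\beta=O(\sqrt m)$, and the two factors in (3.13) are at most $(1+o(1))m/k$ and $(1+o(1))k$. So the lemma holds for $\alpha\le1/4$.

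Suppose that it holds for some $\alpha\in(0,1)$, and let $\alpha<\alpha'<(1+\alpha)/2$. Put $\varepsilon_0=m^{-\alpha'}$ and $k=\lceil\sqrt m\,\rceil$. Apply (3.12) to a $(k^{-\alpha},2^k,M)$-block with $\log M\le(1+o(1))k$, taking $s^2=c_0\varepsilon_0k^\alpha/2$. Then $1/\beta=O(m^{\alpha'-\alpha/2})$, where $\alpha'-\alpha/2<1/2$, and $\varepsilon_0^{-1/2}=o(k)$. The two factors in (3.13) obey the same bounds as before, so the lemma holds for $\alpha'$. Every exponent below 1 is reached in finitely many such steps. ■

**Theorem 3.1:** Let $\Lambda\ge2$ and $0<\varepsilon\le1$.

(i) There is an absolute constant $C$ such that $\log T(\Lambda,\varepsilon)\ge X/(\log X)^C$ whenever $X\ge C$.

(ii) For every fixed $\alpha\in[0,1)$, $T(\Lambda,\varepsilon)=\Lambda^{1-o(1)}$ as $\Lambda\to\infty$, uniformly for $(\log\Lambda)^{-\alpha}\le\varepsilon\le1$.

The lower bounds hold already for $n=1$. They also hold for deterministic algorithms that are not confined to a ball.

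**Proof:** (i) Put $\varepsilon'=X/\log^2\Lambda\le\varepsilon$ and $m=\lceil X/(\log X)^{C'}\rceil$. For large $X$ we have $m\le\log\Lambda\le1/\varepsilon'$. If $C'$ and $X$ are large, Lemma 3.4 gives

$$K(m,\varepsilon'/3)\le C(\log2m)^C\sqrt{3m/X}\,\log\Lambda<\log\Lambda-3 .$$

Lemma 3.1 now yields $T(\Lambda,\varepsilon)>2^m$.

(ii) Fix $\alpha'\in(\alpha,1)$ and $\delta\in(0,1)$, and put $m=\lfloor(1-\delta)\log\Lambda\rfloor$. For large $\Lambda$ we have $m^{-\alpha'}\le\varepsilon/3$, and Lemma 3.6 gives $K(m,m^{-\alpha'})<\log\Lambda-3$. Hence $T(\Lambda,\varepsilon)>2^m$. Since $\delta$ is arbitrary, the result follows from this and (2.3). ■

Theorems 2.1 and 3.1 give the table in Section 1. They also show that $T$ is bounded on a set of parameters if and only if $X$ is. Since $\varepsilon\le1$, this is equivalent to the boundedness of $\varepsilon\log^2\Lambda$.

## 4. OPTIMAL CONTROL PROBLEMS

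We now consider

$$\mathbf{OCP}:\quad\min_u\tfrac12\|\bar x(u)\|^2,\qquad\bar x(u)=x(4),\qquad\dot x=f(x,u,t),\quad x(0)=0. \tag{4.1}$$

Here an evaluation may be of either of two kinds. It may return the exact trajectory of one control, together with its derivative with respect to the control. Or it may return $f$ and its first derivatives at one point. The second kind covers numerical integration under any refinement rule.

**Theorem 4.1:** Let $\delta>0$. Consider the problems OCP, in all state and control dimensions, with the following properties:

- $f$ satisfies Assumption 4.1 of [Pol.1], that is, $f$, $f_x$ and $f_u$ are locally Lipschitz, and $f$ grows at most linearly in $x$ for bounded $u$.
- $\|\bar x(0)\|=1$, and the derivative of $\bar x$ is $\Lambda$-Lipschitz on $L_2$.
- For every control, the eigenvalues of the controllability Gramian lie in $[1-\delta,\,1+\varepsilon+\delta]$.

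The lower bounds of Theorem 3.1 hold for the number of evaluations needed to produce a control with $\|\bar x(u)\|\le1/2$, counting the output as one evaluation. They apply to all deterministic algorithms. They also apply to randomized algorithms with success probability $2/3$ whose submitted states and controls (in $L_2$) are bounded independently of the dimension.

**Proof:** Let $F:\mathbb R^N\to\mathbb R$ satisfy Assumption 2.1. For $j=1,\dots,4$, choose a smooth function $b_j$ supported in $(j-1,j)$, with $\int b_j^2=1$. For $\sigma>0$, consider the system on $\mathbb R^N\times\mathbb R$ given by

$$\dot x^1=(b_1+b_4)u-\sigma b_3^2x^1,\qquad\dot x^2=b_2^2F(x^1).$$

It has the first property. With $u^j=\int b_ju\,dt$, integration gives

$$\bar x(u)=\big(e^{-\sigma}u^1+u^4,\ F(u^1)\big).$$

This yields the second property. Since $b_1$ and $b_4$ are orthonormal, the Gramian is

$$\begin{pmatrix}(1+e^{-2\sigma})I&e^{-\sigma}\nabla F\\ e^{-\sigma}\nabla F^T&\|\nabla F\|^2\end{pmatrix}.$$

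This matrix is within $3e^{-\sigma}$ of $\mathrm{diag}(I,\|\nabla F\|^2)$, so the third property holds for large $\sigma$.

An evaluation of either kind can be answered from one evaluation of $F$, at $u^1$ or at $x^1$. Furthermore, $\|u^1\|\le\|u\|_{L_2}$, and $\|\bar x(u)\|\le1/2$ implies $|F(u^1)|\le1/2$. Any algorithm for OCP therefore yields one for CP with $n=1$, using no more evaluations. ■

For comparison, Section 2 nowhere uses the finite dimension of the space of controls. Theorem 2.1 therefore holds for every endpoint map that satisfies Assumption 2.1 on all of $L_2$ and can be evaluated exactly.

## 5. CONCLUSIONS

The curvature-free rate in Theorems 4.2 and 4.3 of [Pol.1] cannot be made valid from the start, uniformly in the dimension, by changing the algorithm or the discretization. This remains true for every fixed ratio $M_c/m_c>1$. In our model, a bounded transient is possible exactly when $M_c/m_c-1=O(\log^{-2}\Lambda)$. The transition from subpolynomial to nearly linear cost occurs at $M_c/m_c-1=(\log\Lambda)^{-1+o(1)}$.

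Our two bounds on $\log T$ differ by a power of $\log X$, and we have not closed this gap. The upper bound uses randomization and has impractically large constants, and we do not know whether a deterministic algorithm can match it. The lower bounds need growing dimension, so the case of a fixed number of states and inputs remains open.
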